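# Layer-wise Spectral Bias at Every Depth and Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent kernel of a neural network is a sum over layers, and each summand measures how quickly one layer reduces the error along a given target. Dandi and Jacot observed that earlier layers favour higher frequencies. They proved a form of this for infinitely wide two-layer networks with inputs uniform on a sphere. We prove it for ReLU networks of every depth and every constant width, on arbitrary data. Averaged over the Gaussian initialization, the layer kernels agree on the diagonal and increase with the layer index off it. This orders the layers by frequency for every Laplacian on the data. For arbitrary widths, we also compute the exact high frequency contribution of each layer. At width $m$ it is concentrated in the first $O(m)$ layers, however deep the network is. We further obtain sharp frequency cutoffs on spheres for sufficiently wide networks, and extend the ordering to other activations under normalization.

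## 1 Introduction

Gradient descent on a neural network fits slowly varying parts of a target before rapidly varying ones (Rahaman et al., 2019). The Neural Tangent Kernel (NTK) of Jacot et al. (2018) accounts for this through the decay of its eigenvalues. The spectrum of the whole kernel does not, however, say which part of the network does the fitting.

Dandi and Jacot (2021) raised this question. In their experiments on deep ReLU networks, the contribution of early layers relative to late ones grew with the frequency of the target, both on spheres and on image data. Their theory covers two layers, infinite width and the uniform distribution on the sphere. They left deeper networks open and stated the case of general data as a hypothesis.

We remove the three restrictions together. Let $\kappa^{(\ell)}$ be the NTK of layer $\ell$, averaged over the initialization. For a ReLU network with any number $L$ of hidden layers, of any common width $m$, Theorem 1 states that

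$$\kappa^{(0)}(x,x')\le \kappa^{(1)}(x,x')\le\dots\le\kappa^{(L)}(x,x')\quad\text{for all }x,x',$$

with equality when $x=x'$. Every layer therefore has the same total learning speed, summed over an orthonormal basis of targets. On any data distribution, every averaging filter retains more of this speed in later layers, and every complementary high-pass filter retains more of it in earlier layers.

At infinite width these inequalities can be read off the product formula for the NTK. At finite width that formula fails, and the statement is delicate. We show that one narrow layer can reverse the order, and that a quadratic activation reverses it at every finite width.

Theorem 2 measures the effect. On any smooth data manifold, the contribution of layer $\ell$ to frequencies above $K$ is asymptotic to an explicit constant over $K$. When $L\ll 2^m$, this constant is essentially proportional to

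$$(L-\ell)\,(1-2/m)^{\ell}.$$

The second factor is invisible at infinite width. It shows that width limits the number of layers that take part in fitting high frequencies.

Theorem 3 orders the layers under sharp cutoffs in the spherical harmonic degree, at all frequencies and in all dimensions, once the widths exceed a threshold that depends only on the depth. Theorem 4 treats other activations in normalized networks.

The proofs rest on an exact description of a finite-width layer as a Markov chain on Hermite degrees. The difference between two consecutive layer kernels is a commutator between this chain and differentiation, and a convexity inequality determines its sign.

## 2 Setup and Notation

Inputs lie on $\mathbb S^{d-1}$ and follow a distribution $\nu$. The network has layers $0,\dots,L$:

$$h_0=x,\qquad h_{\ell+1}=B_{\ell+1}(W_\ell h_\ell),\qquad f(x)=W_Lh_L\in\mathbb R .$$

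All entries of $W_0,\dots,W_L$ are independent standard Gaussians. We consider two kinds of network.

- In a **ReLU network**, $B_j(z)=\sqrt{2/m_j}\,z_+$ for $z\in\mathbb R^{m_j}$.
- In a **normalized network**, $B_j$ is any non-constant Lipschitz map from $\mathbb R^{m_j}$ to the unit sphere of a Euclidean space.

In both cases $\mathbb E|B_j(z)|^2=1$ for standard Gaussian $z$. A prime on a vector refers to a second input $x'$. We write $\hat h=h/|h|$, with $\hat 0=0$.

A *generating function* is a series $\phi(u)=\sum_n p_nu^n$ with $p_n\ge0$ and $\sum_n p_n=1$. Its mean is $\phi'(1)$. We put $D\phi(u)=u\phi'(u)$ and $\mathrm{id}(u)=u$.

## 3 Preliminaries: Layer Kernels and Hermite Expansions

The kernel of layer $\ell$ and its *contribution* along a target $y\in L^2(\nu)$ are

$$\kappa^{(\ell)}(x,x')=\mathbb E\langle\nabla_{W_\ell}f(x),\nabla_{W_\ell}f(x')\rangle,\qquad c_\ell(y)=\iint y(x)\,\kappa^{(\ell)}(x,x')\,y(x')\,d\nu\,d\nu .$$

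Suppose that we subtract the initial function from the network and run gradient flow for the square loss on a sample from $\nu$ labelled by $y$. Then $c_\ell(y)$ is the expected initial rate at which layer $\ell$ decreases the generalization error.

The kernel depends only on $u=\langle x,x'\rangle$, and we also write it as $\kappa^{(\ell)}(u)$. Its normalized version is $\bar\kappa^{(\ell)}=\kappa^{(\ell)}/\kappa^{(\ell)}(1)$. For ReLU networks, changing the weight variances or the layer-wise learning rates multiplies each $\kappa^{(\ell)}$ by a constant and leaves $\bar\kappa^{(\ell)}$ unchanged. Inputs of arbitrary length only add a factor $|x||x'|$.

Call $(z,z')$ a *$u$-correlated pair* if the pairs $(z_i,z_i')$ are independent and jointly Gaussian, with standard marginals and correlation $u$. For a Lipschitz vector-valued function $H$, the Hermite expansion gives

$$\mathbb E\langle H(z),H(z')\rangle=\sum_n p_nu^n,\qquad \mathbb E\langle\nabla H(z),\nabla H(z')\rangle=\sum_n np_nu^{n-1}. \tag{1}$$

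Here $p_n\ge0$ is the squared norm of the degree $n$ component of $H$. For $H(z)=\sqrt2\,z_+$ in one dimension, the first series is the arc-cosine kernel $\varrho$ of Cho and Saul (2009):

$$\varrho(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad \varrho'(\cos\theta)=1-\frac\theta\pi. \tag{2}$$

In particular $\varrho(u)>u$ for $u<1$.

## 4 Related Work

The closest work is Dandi and Jacot (2021), from which we take the question and the notion of a layer's contribution. They compare the power series of the two kernels of a shallow network and pass to Gegenbauer coefficients. Their stated ratio $i^2$ for the coefficients of $u^i$ should read $i$, as (1) shows; this does not affect their qualitative conclusion.

At infinite width, Bietti and Bach (2021) found the eigenvalue decay of the full deep ReLU kernel and of its last layer. Yang and Salman (2019) compared these two spectra numerically. Schoenholz et al. (2017) and Lou et al. (2022) studied the factorization of gradient covariances into forward and backward parts. Di Lillo et al. (2024) regard a normalized spectrum as a probability law, as we do.

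Liang and Tran-Bach (2020), building on Daniely et al. (2016), identified the infinite-width output covariance with the generating function of a Galton–Watson process. Our chain is a finite-width counterpart of their process, without the branching property.

At finite width, Hanin and Nica (2020) estimated moments of the diagonal of the NTK. Seleznova and Kutyniok (2022) showed that the ratio of expected off-diagonal to diagonal entries lies in $[1/4,1]$ when depth and width grow proportionally. Jakub and Nica (2024) studied the Markov chain of angles between two inputs, which also underlies our transfer operator. Quantities involving several inputs are usually treated by expansions in the inverse width (Roberts et al., 2022; Nica and Ortmann, 2026). We know of no earlier ordering of the layer kernels, or exact formula for their spectral tails, that holds at all widths.

## 5 Analysis

### 5.1 An Exact Formula at Finite Width

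Let $(z,z')$ be a $u$-correlated pair in $\mathbb R^{m_j}$. Put $h=B_j(z)$, $h'=B_j(z')$ and $U=\langle\hat h,\hat h'\rangle$. For bounded measurable $g$ on $[-1,1]$, define

$$T_jg(u)=\mathbb E\big[\,|h||h'|\,g(U)\big].$$

The operator $T_j$ preserves nonnegativity, does not increase the supremum norm, and satisfies $T_jg(1)=g(1)$. For ReLU, $U\ge0$ and $T_j\,\mathrm{id}=\varrho$ at every width.

Let $U_j=\langle\hat h_j,\hat h'_j\rangle$. Given nonzero $h_j$ and $h_j'$, the pair $(W_j\hat h_j,W_j\hat h_j')$ is $U_j$-correlated. By homogeneity in the ReLU case, and because the norms equal one in the normalized case,

$$\mathbb E\big[\,|h_{j+1}||h'_{j+1}|\,g(U_{j+1})\,\big|\,h_j,h_j'\big]=|h_j||h_j'|\,T_{j+1}g(U_j). \tag{3}$$

Both sides vanish if $h_j$ or $h_j'$ does. Define $\phi_\ell=T_{\ell+1}\cdots T_L\,\mathrm{id}$, with $\phi_L=\mathrm{id}$.

**Lemma 1.** *For both kinds of network, $\kappa^{(\ell)}=T_1\cdots T_\ell\,D\phi_\ell$.*

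*Proof.* Write $f(x)=G(W_\ell h_\ell)$, where $G$ depends only on the later weights. The function $G$ is Lipschitz with a square-integrable Lipschitz constant. By (3), $\mathbb E\,G(z)G(z')=\phi_\ell(u)$ for a $u$-correlated pair. Applying (1) for fixed later weights and then averaging gives $\mathbb E\langle\nabla G(z),\nabla G(z')\rangle=\phi_\ell'(u)$.

If $h_\ell\ne0$, then almost surely $\nabla_{W_\ell}f(x)=\nabla G(W_\ell\hat h_\ell)\,h_\ell^\top$. For ReLU this uses that $\nabla G$ is homogeneous of degree zero. If $h_\ell=0$, the gradient vanishes. Given $h_\ell$ and $h'_\ell$, the expected inner product of the two gradients is therefore

$$\langle h_\ell,h_\ell'\rangle\,\phi_\ell'(U_\ell)=|h_\ell||h_\ell'|\,D\phi_\ell(U_\ell).$$

Now apply (3) $\ell$ times. ∎

Thus the layers differ only in the position of $D$ within a product of operators, and

$$\kappa^{(\ell+1)}-\kappa^{(\ell)}=T_1\cdots T_\ell\,(T_{\ell+1}D-DT_{\ell+1})\,\phi_{\ell+1}. \tag{4}$$

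### 5.2 A Markov Chain on Hermite Degrees

Fix one layer and drop its index. Let $A_n$ be the image of $u^n$ under $T$.

**Lemma 2.** *Each $A_n$ is a generating function with mean $a+bn$. In a normalized network, $a=0$ and $b=\mathbb E|\nabla B|^2>0$. For a ReLU layer of width $m$, $a=1-b$ and*

$$b=b(m):=1-\frac2m\,(1-2^{-m}).$$

*Proof.* The function $H_n(z)=|h|\,\hat h^{\otimes n}$ is Lipschitz. It satisfies $\mathbb E|H_n|^2=1$ and $A_n(u)=\mathbb E\langle H_n(z),H_n(z')\rangle$. By (1), $A_n$ is a generating function with mean $\mathbb E|\nabla H_n|^2$. Derivatives of $\hat h$ are orthogonal to $\hat h$, so almost everywhere

$$|\nabla H_n|^2=\big|\nabla|h|\big|^2+n\,|h|^2|\nabla\hat h|^2 .$$

This settles the normalized case. For ReLU with $N$ active units, the right side equals $\frac2m\big(\mathbf 1_{N\ge1}+n(N-1)_+\big)$, and $N$ is binomial with parameters $m$ and $1/2$. ∎

It follows that every $\phi_\ell$ and every $\bar\kappa^{(\ell)}$ is a generating function. The diagonal value $\kappa^{(\ell)}(1)=\phi_\ell'(1)$ equals $1$ for ReLU networks and $b_{\ell+1}\cdots b_L$ for normalized networks.

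Let $\phi$ be the generating function of a random degree $X$ with finite mean. Given $X=n$, draw $Y$ from the law with generating function $A_n$. Expanding in powers of $u$ gives

$$T\phi(u)=\mathbb E\,u^Y,\qquad TD\phi(u)=\mathbb E\,Xu^Y,\qquad DT\phi(u)=\mathbb E\,Yu^Y. \tag{5}$$

The commutator in (4) compares weighting by the degree before and after one step of this chain.

### 5.3 Ordering of the Layers

For ReLU, $\mathbb E[Y\mid X]<X$ when $X\geq2$. The chain pulls large degrees down, which works against the ordering we want. The next inequality avoids this drift by comparing the commutator with the effect of adding one layer.

**Lemma 3.** *For every generating function $\phi$ with finite mean and every $0\le u<1$,*

$$TD\phi(u)-DT\phi(u)\ \ge\ \frac{u}{1-u}\,\big(T\phi(u)-\phi(u)\big).$$

*Proof.* The sequence $n\mapsto u^{n+1}$, $n\ge-1$, is convex. It therefore lies above the line through its values at $Y-1$ and $Y$:

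$$u^{X+1}\ \ge\ u^{Y+1}-(1-u)\,u^Y\,(X-Y).$$

Rearranging gives $(1-u)(X-Y)u^Y\ge u\,(u^Y-u^X)$. Take expectations and use (5). ∎

Negative correlations need a separate geometric argument, given in Appendix A.

**Lemma 4.** *For a ReLU layer, every $A_n$ is nondecreasing on $[-1,0]$.*

We can now prove the main result.

**Theorem 1.** *Consider a ReLU network with $L\ge1$ hidden layers of common width $m\ge1$. For all $x,x'\in\mathbb S^{d-1}$,*

$$\kappa^{(0)}(x,x')\le\kappa^{(1)}(x,x')\le\dots\le\kappa^{(L)}(x,x').$$

*All terms equal $1$ when $x=x'$. All inequalities are strict when $m\ge2$ and $x\ne\pm x'$.*

*Proof.* All the $T_j$ equal one operator $T$. Fix $\ell<L$, and put $\phi=\phi_{\ell+1}=T^{L-\ell-1}\mathrm{id}$ and $Q=TD\phi-DT\phi$. By (4), it suffices to show that $Q\ge0$ on $[-1,1]$. We have $Q(1)=0$, since $\phi$ and $T\phi$ both have mean one.

Since $T\,\mathrm{id}=\varrho\ge\mathrm{id}$ and $T$ preserves nonnegativity,

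$$T\phi-\phi=T^{L-\ell-1}(\varrho-\mathrm{id})\ge0. \tag{6}$$

Lemma 3 now gives $Q\ge0$ on $[0,1)$.

On $[-1,0]$, the function $T\phi$ is a mixture of the $A_n$. It is nondecreasing by Lemma 4, so $DT\phi\le0$. Also $TD\phi\ge0$, because $U\ge0$. Hence $Q\ge0$ there too.

For strictness, let $m\ge2$ and $|u|<1$. Then $0<U<1$ with positive probability. So if $g$ is nonnegative on $[0,1]$ and positive on $(0,1)$, then $Tg>0$ on $(-1,1)$. Applied in (6), this gives $Q>0$ on $(0,1)$. Applied to $D\phi$, it gives $Q>0$ on $(-1,0]$. Applied to $Q$, it gives $T^\ell Q>0$ on $(-1,1)$. ∎

### 5.4 Relation to Frequency on Arbitrary Data

On a general distribution $\nu$, frequency is defined by a Laplacian. By this we mean the generator of a $\nu$-reversible Markov process $(\xi_t)$ whose semigroup has an orthonormal eigenbasis, $P_te_j=e^{-t\omega_j^2}e_j$. The number $\omega_j\ge0$ is the frequency of $e_j$. Examples are the spherical Laplacian, the weighted Laplacian of a data manifold, and the Laplacian of any weighted graph on a finite dataset.

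Write $\kappa^{(\ell)}(x,x')=\langle\Psi(x),\Psi(x')\rangle$, where $\Psi(x)$ is the gradient viewed as a square-integrable function of the weights. Then $c_\ell(e_j)=\|\int\Psi e_j\,d\nu\|^2$. With $\xi_0\sim\nu$, Parseval's identity gives

$$\sum_j e^{-t\omega_j^2}\,c_\ell(e_j)=\int\langle\Psi,P_t\Psi\rangle\,d\nu=\mathbb E\,\kappa^{(\ell)}(\xi_0,\xi_t). \tag{7}$$

At $t=0$, this shows that the contributions $c_\ell(e_j)$ of a ReLU layer form a probability distribution over frequencies.

Recall that a Bernstein function has the form $g(s)=\alpha+\beta s+\int_0^\infty(1-e^{-ts})\,\tau(dt)$ with $\alpha,\beta,\tau\ge0$. As functions of $\omega=\sqrt s$, these include $\omega^p$ for $0<p\le2$, $\log(1+\omega^2)$, and the high-pass filters $1-e^{-\omega^2/K^2}$ and $\omega^2/(\omega^2+K^2)$ for every cutoff $K$.

**Corollary 1.** *In the setting of Theorem 1, the following hold for every data distribution $\nu$.*

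1. *For every Laplacian and every Bernstein function $g$, the quantity $\sum_jg(\omega_j^2)\,c_\ell(e_j)\in[0,\infty]$ is nonincreasing in $\ell$.*
2. *Let $\nu$ be uniform on $n$ points, with random labels $y_i$ that are square-integrable and independent of the weights. If $\mathbb E\,y_iy_j\le0$ for all $i\ne j$, then $\mathbb E\,c_\ell(y)$ is nonincreasing in $\ell$. If $\mathbb E\,y_iy_j\ge0$ for all $i\neq j$, it is nondecreasing.*
3. *Suppose that $\langle x,x'\rangle\ge0$ on the support of $\nu$, as for raw images. Let $(\lambda_j,v_j)$ be the eigenpairs of the full kernel $\sum_\ell\kappa^{(\ell)}$. For every integer $r\ge1$, the quantity $\sum_j\lambda_j^r\,c_\ell(v_j)$ is nondecreasing in $\ell$.*

*Proof.* By (7) and Theorem 1, part 1 holds for $g(s)=1-e^{-ts}$. It follows for $g(s)=s$ by dividing by $t$ and using monotone convergence as $t\downarrow0$, and for general $g$ by integration.

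Part 2 follows from $\mathbb E\,c_\ell(y)=n^{-2}\sum_{i,j}\mathbb E[y_iy_j]\,\kappa^{(\ell)}(x_i,x_j)$, whose diagonal terms do not depend on $\ell$.

The sum in part 3 is the integral of $\kappa^{(\ell)}$ against the $r$-th iterate of the full kernel. That iterate is nonnegative under the assumption on $\nu$. ∎

Part 3 uses the eigenvectors of the full NTK in place of frequencies, as one of the MNIST experiments of Dandi and Jacot does. It says that later layers concentrate more on the leading eigenvectors.

### 5.5 Exact Contributions at High Frequency

We now allow arbitrary widths in a ReLU network. High frequencies are governed by the behaviour of $\kappa^{(\ell)}(\cos\theta)$ at small $\theta$. We treat two limits together, both at fixed depth:

- **(F)** $\theta\to0$ with the widths fixed;
- **(W)** $\theta\to0$ and $\min_jm_j\to\infty$, at arbitrary relative speeds.

The second is needed in Section 5.6. For a function $g$ that may depend on the widths, we write $g\simeq c\,\theta^q$ when two conditions hold. First, $g(\cos\theta)/\theta^q\to c$ in the limit considered. Second, $|g(\cos\theta)|\le C\theta^q$ on $[0,\pi]$, with $C$ independent of the widths in (W).

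**Lemma 5.** *Let $T$ be a ReLU layer of width $m$, and put $\eta(m)=1-2^{1-m}$. In (F),*

$$g\simeq c\,\theta\ \Longrightarrow\ Tg\simeq b(m)\,c\,\theta,\qquad\qquad g\simeq c\,\theta^3\ \Longrightarrow\ Tg\simeq\eta(m)\,c\,\theta^3 .$$

*The same holds in (W) with $b$ and $\eta$ replaced by $1$.*

The proof is in Appendix B. By (2), $\varrho-\mathrm{id}\simeq\theta^3/(3\pi)$. Telescoping and applying Lemma 5,

$$\phi_\ell-\mathrm{id}=\sum_{j=\ell+1}^LT_{\ell+1}\cdots T_{j-1}(\varrho-\mathrm{id})\simeq\frac{s_\ell}{3\pi}\,\theta^3,\qquad s_\ell:=\sum_{j=\ell+1}^L\ \prod_{i=\ell+1}^{j-1}\eta(m_i).$$

Put $t=1-u$ and $\psi(t)=\phi_\ell(1-t)-(1-t)$, so that $\psi(t)/(2t)^{3/2}\to s_\ell/(3\pi)$. The function $\psi$ is nonnegative and convex on $[0,1]$, with $\psi(0)=0$. Its difference quotients over $[(1-\delta)t,t]$ and $[t,(1+\delta)t]$ bracket $\psi'(t)$. Taking the limit and then letting $\delta\to0$ gives $\psi'(t)/\sqrt{2t}\to s_\ell/\pi$.

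Moreover $0\le\psi'(t)\le\psi(2t)/t$ for $t\le1/2$, and $|\psi'|\le2$ everywhere. Since $1-D\phi_\ell(u)=t+u\psi'(t)$, we conclude that $1-D\phi_\ell\simeq s_\ell\theta/\pi$.

Finally, Lemma 1 gives

$$1-\kappa^{(\ell)}=(1-T_1\cdots T_\ell1)+T_1\cdots T_\ell(1-D\phi_\ell).$$

By Lemma 2, $T_1\cdots T_\ell1$ is a generating function with mean at most one, so the first term lies between $0$ and $1-u$. Applying Lemma 5 to the second term,

$$1-\kappa^{(\ell)}\simeq\gamma_\ell\,\theta,\qquad \gamma_\ell:=\frac{s_\ell}{\pi}\prod_{j=1}^{\ell}b(m_j). \tag{8}$$

In (W), the constant is $\gamma_\ell=(L-\ell)/\pi$. A Tauberian argument, given in Appendix C, converts (8) into the following statement.

**Theorem 2.** *Consider a ReLU network of any depth and any widths. Let $\nu$ have a smooth positive density on a compact smooth submanifold of $\mathbb S^{d-1}$, without boundary and of dimension $p\geq1$. Let $(\omega_j^2,e_j)$ be the eigenpairs of its weighted Laplacian. Then*

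$$\lim_{K\to\infty}K\sum_{\omega_j>K}c_\ell(e_j)=\frac{2\,\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac p2)}\ \gamma_\ell ,$$

*with $\gamma_\ell$ as in (8). For common width $m$,*

$$\gamma_\ell=\frac1\pi\Big(1-\frac2m(1-2^{-m})\Big)^{\ell}\ \frac{1-(1-2^{1-m})^{L-\ell}}{2^{1-m}} .$$

The shares of the layers at high frequency therefore do not depend on the data. They are also ordered for arbitrary widths. Indeed, $s_\ell=1+\eta(m_{\ell+1})s_{\ell+1}$ and $\eta\ge b$, so $\gamma_\ell\ge\gamma_{\ell+1}$. The inequality is strict when all widths are at least two.

For common width $m\ge2$, $s_\ell$ decreases in $\ell$, so $\gamma_{\ell+j}\le b(m)^j\gamma_\ell$. Summing over $\ell$ gives

$$\frac{\sum_{\ell\ge j}\gamma_\ell}{\sum_{\ell\ge0}\gamma_\ell}\ \le\ b(m)^j\ \le\ e^{-3j/(2m)}\qquad\text{at every depth.} \tag{9}$$

For $L\le2^m$, the total $\sum_\ell\gamma_\ell$ has order $L\min(L,m)$. The quadratic growth in depth found by Bietti and Bach (2021) at infinite width thus ends when the depth reaches the width.

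### 5.6 Sharp Cutoffs and Spherical Harmonics

Corollary 1 concerns smooth filters at every cutoff, and Theorem 2 concerns sharp cutoffs in the limit. On the sphere we can also treat sharp cutoffs at every frequency.

Let $Z_\ell$ be the random degree with generating function $\bar\kappa^{(\ell)}$. Then

$$\frac{\bar\kappa^{(\ell+1)}(u)-\bar\kappa^{(\ell)}(u)}{1-u}=\sum_{k\ge0}\big(\Pr[Z_\ell>k]-\Pr[Z_{\ell+1}>k]\big)\,u^k. \tag{10}$$

Consider first infinite width, with any activation $\sigma$ such that $\mathbb E\sigma^2=1$ and $0<\mathbb E\sigma'^2<\infty$. Let $\varrho$ be its generating function from (1). The standard NTK recursion is the formula of Lemma 1 with $Tg=g\circ\varrho$. Writing $v=\varrho^{\circ\ell}(u)$, the left side of (10) becomes

$$\frac{\varrho(v)-D\varrho(v)/\varrho'(1)}{1-v}\cdot\frac{1-v}{1-u}\cdot\frac{\phi_{\ell+1}'(\varrho(v))}{\phi_{\ell+1}'(1)}. \tag{11}$$

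The first factor has nonnegative coefficients as a series in $v$, because size-biasing increases the tails of a law. The second is the series of tail probabilities of the law with generating function $v$. The third is a generating function. Hence all coefficients in (10) are nonnegative.

For ReLU they are strictly positive. In that case the first factor is $(1+v)/(\pi\sqrt{1-v^2})$, all of whose coefficients are positive. Also $v$ has a positive linear coefficient, and the other two factors have positive constant terms.

Convergence to the infinite-width limit transfers only finitely many of these inequalities to a given finite width. The uniformity of (8) in (W) supplies the rest, as we show in Appendix D.

To state the result, let $\nu$ be uniform on $\mathbb S^{d-1}$. Let $\mu_\ell(k)$ be the eigenvalue of $\bar\kappa^{(\ell)}$ on harmonics of degree $k$, multiplied by its multiplicity. For $K\ge1$, define

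$$\mathcal H_\ell(K)=\alpha_K\,\mu_\ell(K)+\sum_{k>K}\mu_\ell(k),\qquad \alpha_K=\frac{K+d-2}{2K+d-2}.$$

This is the fraction of the layer's total contribution above degree $K$. The partial weight at $K$ itself accounts for parity.

**Theorem 3.** *For every $L$ there is $m_0(L)$ such that the following holds for every ReLU network with $L$ hidden layers of widths at least $m_0(L)$. For all $k\ge0$, $\Pr[Z_\ell>k]$ is strictly decreasing in $\ell$. For all $d\ge2$ and all $K\ge1$,*

$$\mathcal H_0(K)\ge\mathcal H_1(K)\ge\dots\ge\mathcal H_L(K).$$

*At infinite width, the displayed inequalities hold for every activation as above.*

### 5.7 Other Activations

In a normalized network, Lemma 2 gives $\mathbb E[Y\mid X]=bX$. For $u\in[0,1]$, the function $u^Y$ is nonincreasing in $Y$. Chebyshev's association inequality therefore gives

$$\mathbb E[Yu^Y\mid X]\le bX\,\mathbb E[u^Y\mid X].$$

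By (5), $DT\phi\le b\,TD\phi$ on $[0,1]$.

Take $T=T_{\ell+1}$ and $\phi=\phi_{\ell+1}$. By Lemma 1 and (3), $\bar\kappa^{(\ell+1)}-\bar\kappa^{(\ell)}=\mathbb E\,Q(U_\ell)$, where

$$Q=\frac{TD\phi}{\phi'(1)}-\frac{DT\phi}{b\,\phi'(1)} .$$

We have just shown that $Q\ge0$ on $[0,1]$. Also $Q\ge-2$ everywhere, since it is a difference of generating functions. This proves the following.

**Theorem 4.** *For a normalized network of any depth and any widths, and all $\ell<L$,*

$$\bar\kappa^{(\ell)}(x,x')\le\bar\kappa^{(\ell+1)}(x,x')+2\Pr\big[\langle h_\ell,h_\ell'\rangle<0\big].$$

*In particular, if every $B_j$ has nonnegative coordinates and $\langle x,x'\rangle\ge0$, then $\bar\kappa^{(0)}(x,x')\le\dots\le\bar\kappa^{(L)}(x,x')$.*

An example is root-mean-square normalization of a non-constant Lipschitz activation, with one constant coordinate $\epsilon>0$ appended:

$$B(z)=\frac{(\sigma(z),\epsilon)}{\sqrt{|\sigma(z)|^2+\epsilon^2}}.$$

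For softplus and the sigmoid one may take $\epsilon=0$, since $|\sigma'|\le\sigma$. If $\sigma\ge0$ and the inputs are nonnegatively correlated, the ordering is exact, and Corollary 1 holds for the kernels $\bar\kappa^{(\ell)}$.

Now let $\sigma$ change sign but satisfy $\mathbb E\sigma\ne0$, as GELU and SiLU do. By (1), $\mathbb E\,\sigma(z_i)\sigma(z_i')\ge(\mathbb E\sigma)^2$ whenever $u\ge0$. These products are subexponential, so Bernstein's inequality gives $\Pr[U_j<0\le U_{j-1}]\le e^{-cm_j}$, with $c>0$ depending only on $\sigma$. For $\langle x,x'\rangle\ge0$, the error in Theorem 4 is then at most $2\sum_{j\le\ell}e^{-cm_j}$.

## 6 Examples and Counterexamples

### 6.1 Shares of the Layers

For $L=3$ and $m=100$, Theorem 2 gives high frequency contributions in proportions approximately $3:1.96:0.96:0$. These are close to the infinite-width values $3:2:1:0$.

For $L=1000$ and $m=100$, inequality (9) shows that the first $150$ layers carry more than $95\%$ of the high frequency tail. The infinite-width formula gives them $28\%$.

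### 6.2 A Narrow Layer Can Reverse the Order

Theorem 1 needs an assumption on the widths. Fix $m_1=m\ge4$ and $u=1/2$. By (2), $\varrho^{\circ j}(0)\to1$. So for any $\epsilon>0$, we can take enough further layers, each wide enough, that $\phi_1(0)\ge1-\epsilon$. (Convergence in the widths is checked in Appendix D.)

By (1), $A_0'(0)=|\mathbb E\nabla|h||^2=2(\mathbb E\hat h_i)^2$ for any coordinate $i$. Also $\mathbb E\hat h_i\ge\mathbb E\hat h_i^2=(1-2^{-m})/m$. Therefore

$$\kappa^{(0)}(\tfrac12)\ \ge\ (1-\epsilon)\,\tfrac12A_0'(0)\ \ge\ (1-\epsilon)\,(1-2^{-m})^2/m^2 .$$

Convexity gives $D\phi_1(U)\le\min\{1,\epsilon/(1-U)\}$. Hence, as $\epsilon\to0$,

$$\kappa^{(1)}(\tfrac12)\le\mathbb E\big[|h||h'|\,\mathbf 1_{U=1}\big]+o(1).$$

Up to a null set, $U=1$ means that both inputs activate the same single unit. A unit is inactive for both inputs with probability $1/3$, so the expectation equals $\varrho(\frac12)\,3^{1-m}$. This is less than $(1-2^{-m})^2/m^2$ for $m\ge4$.

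Thus $\kappa^{(1)}(\frac12)<\kappa^{(0)}(\frac12)$ for small $\epsilon$. By (10), this also shows that $m_0(L)$ in Theorem 3 cannot be bounded in $L$.

### 6.3 A Quadratic Activation Reverses the Order at Every Width

Theorem 4 needs normalization. Take $L=2$ and $B(z)=\sigma(z)/\sqrt m$, where $\sigma(t)=(t^2-1)/\sqrt2$. Put $R=|h_1|^2$, $R'=|h_1'|^2$ and $C=\langle h_1,h_1'\rangle$. Gaussian moments give

$$\kappa^{(1)}=2\,\mathbb EC^2,\qquad\kappa^{(2)}=\mathbb EC^2+\tfrac12\,\mathbb E(R-1)(R'-1).$$

For orthogonal inputs, $R$ and $R'$ are independent with mean one. Hence, for every finite $m$,

$$\bar\kappa^{(2)}(0)=\frac{\mathbb EC^2}{\mathbb ER^2+\frac12\operatorname{Var}R}<\frac{\mathbb EC^2}{\mathbb ER^2}=\bar\kappa^{(1)}(0).$$

### 6.4 The Condition on the Labels Is Necessary

Suppose that $\mathbb E\,y_1y_2>0$ in part 2 of Corollary 1. Place $x_1$ and $x_2$ at angle $\theta=1/L$, and make all other pairs of inputs orthogonal. For ReLU at infinite width, (11) gives

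$$(\kappa^{(1)}-\kappa^{(0)})(\cos\theta)=\frac{\sin\theta}{\pi}\,\phi_1'(\varrho(\cos\theta))\ \ge\ \frac{\sin\theta}\pi\Big(1-\frac\theta\pi\Big)^{L},$$

and the right side has order $1/L$.

For orthogonal pairs, convexity of $\phi_1$ bounds the same difference by a constant times $1-\varrho^{\circ L}(0)$. This is $O(L^{-2})$ (Hayou et al., 2019, Proposition 1). So $\mathbb E\,c_1(y)>\mathbb E\,c_0(y)$ for large $L$, and then for large finite $m$.

The condition $\mathbb E\,y_iy_j\le0$ for $i\ne j$ therefore characterizes the label distributions whose contributions are nonincreasing for all inputs, depths and common widths.

## 7 Future Work and Limitations

Our kernels are averages over the initialization. A single network need not obey the ordering, and when the depth far exceeds the width, the average may be dominated by atypical networks. The results describe the initial rate of learning and do not follow the kernels through gradient training. The limit in Theorem 2 is taken for a fixed architecture, and we have not estimated the frequency at which it sets in.

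We order cumulative contributions. We do not claim that the ratio of individual eigenvalues is monotone in the degree. The threshold $m_0(L)$ is not explicit, and we do not know whether it can be dropped for equal widths. Unnormalized networks with biases, and networks with convolutions or skip connections, also remain open.

# Supplementary Material

## A Proof of Lemma 4

The gradient of $z\mapsto|z_+|$ has nonnegative coordinates, so $A_0'\ge0$ by (1).

Let $n\ge1$ and $-1<u\le0$. Write $z=\sqrt{1-u^2}\,(\zeta+tz')$, where $\zeta$ is an independent standard Gaussian vector and $t=u/\sqrt{1-u^2}$. Put

$$v_t=(\zeta+tz')_+,\qquad v'=z'_+,\qquad c_t=\langle v_t,v'\rangle,\qquad U_t=\langle\hat v_t,\hat v'\rangle .$$

Then

$$A_n(u)=\frac2m\sqrt{1-u^2}\ \mathbb E\big[c_t\,U_t^{\,n-1}\big].$$

Both $t$ and $\sqrt{1-u^2}$ increase with $u$ on $(-1,0]$. It therefore suffices to show that the nonnegative function $c_tU_t^{n-1}$ is nondecreasing in $t$ for fixed $\zeta$ and $z'$.

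The path $v_t$ is continuous and piecewise linear. Let $P$ be the coordinate projection onto its support. Away from finitely many $t$, we have $\dot v_t=Pz'$, and so $\dot c_t=|Pv'|^2\ge0$. Thus $c_t$ is nondecreasing. On the interval where $c_t>0$,

$$\frac{d}{dt}\log U_t=\frac{|Pv'|^2}{c_t}-\frac{\langle v_t,z'\rangle}{|v_t|^2}\ \ge\ \frac{|Pv'|^2}{c_t}-\frac{c_t}{|v_t|^2}\ \ge\ 0 .$$

The first inequality uses $z'\le v'$ coordinatewise. The second is the Cauchy–Schwarz inequality for $c_t=\langle v_t,Pv'\rangle$. Continuity of $A_n$ covers $u=-1$. ∎

## B Proof of Lemma 5

Let $q\in\{1,3\}$, and write $z'=z\cos\theta+\zeta\sin\theta$ with $\zeta$ an independent standard Gaussian vector. Let $\Theta\in[0,\pi/2]$ be the angle between $h$ and $h'$, with $\Theta=0$ if either vanishes. Put

$$R_\theta=|h||h'|\,(\Theta/\theta)^q .$$

Then $Tg(\cos\theta)/\theta^q=\mathbb E\big[R_\theta\,g(\cos\Theta)/\Theta^q\big]$, where the integrand is zero when $\Theta=0$. The factor $g(\cos\Theta)/\Theta^q$ is bounded, and it tends to $c$ as $\Theta\to0$ in the limit considered. We show that $R_\theta$ is uniformly integrable and then identify its limit.

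**Uniform integrability.** Let $r=\max(|h|,|h'|)$ and $V=|h-h'|/\theta$. We have $V\le\sqrt{2/m}\,|z-z'|/\theta$, so every positive moment of $V$ and of $r$ is bounded uniformly in $m$ and $\theta$. Since $r\sin\Theta\le|h-h'|$ and $\Theta\le\frac\pi2\sin\Theta$,

$$R_\theta\le(\pi/2)^q\,r^{2-q}\,V^q\,\mathbf 1_{\Theta>0}.$$

For $q=1$, this is bounded in $L^2$.

For $q=3$, we need to control small values of $r$. If $\Theta>0$, at least two coordinates have $M_i:=\max(z_i,z_i')>0$. If also $r\le t$, these satisfy $M_i\le t\sqrt{m/2}$. Since $\Pr[0<M_i\le s]\le s$, independence of the coordinates gives

$$\Pr[\Theta>0,\ r\le t]\le\binom m2\,\frac{mt^2}{2}\ \Pr\Big[\sum_{i=3}^m(z_i)_+^2\le\frac{mt^2}2\Big].$$

For $t\le1/2$, the exponential Markov inequality bounds the last probability by

$$e^{m/8}\Big(\frac12+\frac1{2\sqrt3}\Big)^{m-2}\le Ce^{-m/10}.$$

Hence $\Pr[\Theta>0,\ r\le t]\le C't^2$ with an absolute constant $C'$. It follows that $r^{-1}\mathbf 1_{\Theta>0}$ is bounded in $L^{3/2}$. By Hölder's inequality, $R_\theta$ is bounded in $L^{5/4}$, uniformly in $m$ and $\theta\in(0,\pi]$. For both values of $q$, this also proves the required bound $|Tg(\cos\theta)|\le C''\theta^q$.

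**The limit (F).** Let $S=\{i:z_i>0\}$ and $N=|S|$. Almost surely, $z'$ has the same signs as $z$ for all small $\theta$. If $N\le1$, then $R_\theta=0$ for all small $\theta$.

If $N\ge2$, then $\Theta/\theta\to|\zeta^\perp|/|z_+|$, where $\zeta^\perp$ is the projection of $\zeta$ onto the orthogonal complement of $z_+$ in $\mathbb R^S$. Given $S$, the lengths $|z_+|$ and $|\zeta^\perp|$ are independent, with laws $\chi_N$ and $\chi_{N-1}$. Thus $\Theta\to0$ and

$$\mathbb ER_\theta\to\frac2m\,\mathbb E\big[\chi_N^{\,2-q}\,\chi_{N-1}^{\,q}\,\mathbf 1_{N\ge2}\big].$$

Use $\mathbb E\chi_n^s=2^{s/2}\,\Gamma(\frac{n+s}2)/\Gamma(\frac n2)$. Given $N\ge2$, the expectation of the product is $N-1$ for $q=1$ and $N$ for $q=3$. Finally,

$$\frac2m\,\mathbb E\big[(N-1)\mathbf 1_{N\ge2}\big]=b(m),\qquad\frac2m\,\mathbb E\big[N\,\mathbf 1_{N\ge2}\big]=\eta(m).$$

These expressions also show that $\eta\ge b$.

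**The limit (W).** The norms $|h|$ and $|h'|$ tend to $1$ in probability. Both $V^2$ and $(|h|^2-|h'|^2)/\theta$ are averages of $m$ independent terms with uniformly bounded variance. Their means are $2(1-\varrho(\cos\theta))/\theta^2\to1$ and $0$, respectively. The identity

$$2|h||h'|(1-\cos\Theta)=|h-h'|^2-(|h|-|h'|)^2$$

now gives $\Theta/\theta\to1$ in probability. Hence $R_\theta\to1$ in $L^1$. ∎

## C Full Proof of Theorem 2

By (8), for every $\epsilon>0$ there is $C_\epsilon$ such that, for all $x$ and $x'$,

$$\big|\,1-\kappa^{(\ell)}(x,x')-\gamma_\ell|x-x'|\,\big|\le\epsilon|x-x'|+C_\epsilon|x-x'|^2 .$$

In ambient coordinates, the diffusion generated by the weighted Laplacian solves

$$d\xi_t=\sqrt2\,\Pi(\xi_t)\,d\beta_t+F(\xi_t)\,dt .$$

Here $\beta$ is a Brownian motion in $\mathbb R^d$, $\Pi$ is the projection onto the tangent space, and $F$ is bounded. Since $\Pi$ is Lipschitz, the Itô isometry shows that $\xi_t-\xi_0-\sqrt2\,\Pi(\xi_0)\beta_t$ has $L^2$ norm $O(t)$. Therefore

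$$\mathbb E|\xi_t-\xi_0|=\sqrt{2t}\ \mathbb E\chi_p+O(t),\qquad\mathbb E|\xi_t-\xi_0|^2=O(t).$$

Substituting in (7),

$$1-\sum_je^{-t\omega_j^2}c_\ell(e_j)=\big(A+o(1)\big)\sqrt t,\qquad A=2\gamma_\ell\,\frac{\Gamma(\frac{p+1}2)}{\Gamma(\frac p2)}.$$

We use Karamata's theorem for tails (Bingham et al., 1987, Corollary 8.1.7). It states that if $S\ge0$ satisfies $1-\mathbb Ee^{-tS}\sim A\sqrt t$ as $t\to0$, with $A>0$, then $\Pr[S>s]\sim A/\sqrt{\pi s}$ as $s\to\infty$. When $A=0$, the corresponding statement follows from

$$(1-e^{-1})\Pr[S>1/t]\le1-\mathbb Ee^{-tS}.$$

Apply this to the law that gives mass $c_\ell(e_j)$ to $\omega_j^2$, with $s=K^2$. The formula for common width follows by summing the geometric series $s_\ell$. ∎

## D Full Proof of Theorem 3

**Convergence to infinite width.** For a ReLU layer, $(|h|^2,|h'|^2,\langle h,h'\rangle)\to(1,1,\varrho(u))$ in $L^2$ as $m\to\infty$, uniformly in $u$. Hence $Tg\to g\circ\varrho$ uniformly for continuous $g$. The operators are contractions, so $\phi_\ell\to\varrho^{\circ(L-\ell)}$ uniformly as $\min_jm_j\to\infty$.

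These are generating functions, so their coefficients converge. They all have mean one, so Scheffé's lemma shows that $D\phi_\ell$ converges uniformly as well. By Lemma 1, each $\kappa^{(\ell)}$ converges to its infinite-width version, both uniformly and coefficient by coefficient.

**Ordering of the degrees.** Suppose that no $m_0(L)$ exists. Then there are an index $\ell<L$, a sequence of networks with $\min_jm_j\to\infty$, and integers $k_i$ such that

$$\Pr[Z_\ell>k_i]\le\Pr[Z_{\ell+1}>k_i] \tag{12}$$

in the $i$-th network. If some value of $k_i$ occurs infinitely often, passing to the limit contradicts the strict positivity of the coefficients of (11). Hence $k_i\to\infty$.

For $j\in\{\ell,\ell+1\}$, define the nonincreasing function $F_i(y)=\sqrt{k_i}\,\Pr[Z_j>k_iy]$. Fix $s>0$ and apply (8) in the limit (W) with $\cos\theta=e^{-s/k_i}$, so that $\theta\sim\sqrt{2s/k_i}$. This gives

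$$\int_0^\infty e^{-sy}F_i(y)\,dy=\frac{\sqrt{k_i}}{s}\big(1-\kappa^{(j)}(e^{-s/k_i})\big)\ \longrightarrow\ \frac{L-j}{\pi}\sqrt{\frac2s}.$$

The limit is the Laplace transform of $F(y)=\frac{L-j}\pi\sqrt{2/(\pi y)}$. By the extended continuity theorem (Feller, 1971, Section XIII.1), convergence of these transforms implies $\int_0^yF_i\to\int_0^yF$ for all $y>0$. The $F_i$ are monotone and $F$ is continuous, so $F_i(1)\to F(1)$. That is,

$$\sqrt{k_i}\,\Pr[Z_j>k_i]\to\frac{L-j}{\pi}\sqrt{\frac2\pi}.$$

This limit is strictly larger for $j=\ell$ than for $j=\ell+1$, which contradicts (12).

**Conversion to spherical harmonics.** Let $P_k$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $P_k(1)=1$. By the addition theorem, $\bar\kappa^{(\ell)}=\sum_k\mu_\ell(k)P_k$. With $\alpha_0=1$, the three-term recurrence reads

$$uP_k=\alpha_kP_{k+1}+(1-\alpha_k)P_{k-1}.$$

Let $(S_n)$ be the walk started at $0$ that steps from $k$ to $k+1$ with probability $\alpha_k$, and to $k-1$ otherwise. The recurrence gives $u^n=\mathbb E\,P_{S_n}(u)$. Therefore $\mathcal H_\ell(K)=\mathbb E\,w(Z_\ell)$, where

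$$w(n)=\alpha_K\Pr[S_n=K]+\Pr[S_n>K].$$

Since $S_n$ has the parity of $n$, we have $w(n)=\Pr[S_{n^*}>K]$, where $n^*\in\{n,n+1\}$ has the parity of $K+1$.

Two copies of the walk started at even sites can be run independently until they meet, and together afterwards. They cannot cross without meeting. Starting one copy from $S_2\in\{0,2\}$ and the other from $0$ shows that $S_{n+2}$ stochastically dominates $S_n$. Hence $w$ is nondecreasing.

Since $Z_\ell$ stochastically dominates $Z_{\ell+1}$, we obtain $\mathcal H_\ell(K)\ge\mathcal H_{\ell+1}(K)$. At infinite width, the same domination holds for every activation by (11), and so does the conclusion. ∎
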